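# A Short Proof of Strong Duality for the Spatio-Temporal Decomposition of the Region of Attraction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Cibulka, Korda, and Haniš that the linear program for the region of attraction has no duality gap when time and state space are split transversally to the dynamics. One formula, built from the vector field and the grid positions of the cells, satisfies all constraints strictly. The Hahn–Banach theorem then produces the optimal measures, with no mass estimates and no weak-\* limits. Like the original proof, ours uses the fact that the input cannot reverse the direction in which a split is crossed. This is automatic for connected input sets, and we show by an example that the theorem is false without it.

## 1 Introduction

This work concerns convex methods for computing the region of attraction (ROA) of a controlled nonlinear system. Henrion and Korda [1] described the ROA by a pair of infinite-dimensional linear programs (LPs), one on measures and one on functions, and proved that their values agree. Cibulka, Korda, and Haniš [2] lowered the computational cost by splitting time and state space into cells. In [3, Theorem 1], they proved that the split pair still has no duality gap if the dynamics is transversal to the splits.

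The proof in [3] has two stages. The first bounds the mass of every measure, one family at a time. It sums the constraints over all cells, performs an induction over the time splits, and isolates the boundary measures by further sums over half-spaces of cells. The second stage invokes the argument of [1, Theorem 2], which proves through Alaoglu's theorem that a certain cone is weak-\* closed and then applies a duality theorem of Anderson and Nash [4]. Related results also rest on mass bounds. The general theorem of Tacchi [5] assumes them, and Miller and Sznaier [6] impose them on the transition measures of hybrid systems.

We replace the first stage by one explicit strictly feasible point, and the second by a direct argument that is written out in full. The principle that strict feasibility implies strong duality is classical (see [7], and [8] for moment problems), and our argument for it is the standard one behind the positive extension theorems of M. Riesz and Krein. The term $T-t$ in our point already appears in [1]. The contribution is the term $-\gamma_i^\top F$ in (8), which handles all state-space boundaries at once and takes the place of the half-space sums of [3].

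**Structure of the paper.** Section 2 gives the setting and illustrates the idea. Section 3 states the split LPs and proves the theorem. Section 4, which the proof does not use, shows that the sign condition cannot be omitted. Section 5 concludes.

**Notation.** We write $\mathbb Z_n=\{1,\dots,n\}$ and use $\lambda$ for the Lebesgue measure. The space of continuous real functions on $Z$ is $C(Z)$. All other measures are finite nonnegative Borel measures, and $\operatorname{mass}(\mu)=\int 1\,d\mu$.

## 2 Problem Statement

Consider the system

$$
\dot x=f(t,x,u),\qquad x(t)\in X\subset\mathbb R^n,\quad u(t)\in U\subset\mathbb R^m,\quad t\in[0,T]. \tag{1}
$$

The ROA consists of the initial states from which a trajectory of (1) reaches a target set $X_T$ at time $T$. The sets $X$, $U\ne\emptyset$, and $X_T$ are compact. This is the standing assumption of [1], on which the proof in [3] relies. The vector field is polynomial in [3], but we only need it to be continuous. For a function $v(t,x)$, we set

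$$
\mathcal Lv=\partial_tv+(\nabla_xv)^\top f .
$$

### Motivation example

The split LP searches for a piecewise polynomial $v$ that does not increase along trajectories, either inside the cells or across their boundaries. We would like it to decrease strictly.

Take the rotation $f=(-x_2,x_1)$ on an annulus around the origin, cut into four cells by the coordinate axes. The trajectories visit the cells cyclically, so no piecewise constant function drops at every crossing. Instead, label the cells by their grid positions $\gamma_i\in\{0,1\}^2$ and put $v_i=-\gamma_i^\top f$. The drop across each boundary is then the absolute value of the normal velocity, which is positive. Adding a large multiple of $T-t$ gives strict decrease inside the cells as well. The same construction works in general.

## 3 Discretizing time and state space

Let $0=T_1\le\dots\le T_K=T$ be the time splits. Hyperplanes orthogonal to the axes form a grid of closed boxes, which cut $X$ into cells $X_1,\dots,X_I$.

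We write $(a,b)\in N_X$ if the boxes of $X_a$ and $X_b$ are consecutive along one axis, in this order. The unit coordinate vector $h_{a,b}$ of that axis is the normal of their common face. These are the neighbours used in [3, Figure 3].

Number the intervals on each axis consecutively, and let $\gamma_i\in\mathbb R^n$ list the numbers of the intervals that form the box of $X_i$. The only property of the grid that we use is

$$
\gamma_b-\gamma_a=h_{a,b}\qquad\text{for all }(a,b)\in N_X. \tag{2}
$$

### 3.1 Polynomial formulation

The LP on functions [3, (10)] has polynomial variables $v_{i,k}(t,x)$ and $w_i(x)$, where $i\in\mathbb Z_I$ and $k\in\mathbb Z_{K-1}$:

$$
\begin{aligned}
d_s^\star=\inf\ &\sum_i\int_{X_i}w_i\,d\lambda\\
\text{s.t. }\ &-\mathcal Lv_{i,k}\ge0 &&\text{on }[T_k,T_{k+1}]\times X_i\times U &&[\mu^i_k]\\
&w_i-v_{i,1}(0,\cdot)\ge1 &&\text{on }X_i &&[\mu^i_{T_1}]\\
&v_{i,K-1}(T,\cdot)\ge0 &&\text{on }X_T &&[\mu^i_{T_K}]\\
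&w_i\ge0 &&\text{on }X_i &&[\hat\mu^i_0]\\
&(v_{i,k-1}-v_{i,k})(T_k,\cdot)\ge0 &&\text{on }X_i,\ \text{for }k\ge2 &&[\mu^i_{T_k}]\\
&(v_{a,k}-v_{b,k})\,h_{a,b}^\top f\ge0 &&\text{on }[T_k,T_{k+1}]\times(X_a\cap X_b)\times U &&[\mu^{a\cap b}_k].
\end{aligned} \tag{3}
$$

The last row is imposed for all $(a,b)\in N_X$. Each bracket names a measure on the set in its row.

### 3.2 Measure formulation

The LP on these measures [3, (16)], with the terminal measures indexed by $T_K=T$, is

$$
\begin{aligned}
p_s^\star=\sup\ &\sum_i\operatorname{mass}(\mu^i_{T_1})\\
\text{s.t. }\ &\int w\,d\mu^i_{T_1}+\int w\,d\hat\mu^i_0=\int_{X_i}w\,d\lambda,\\
&-\int\mathcal Lv\,d\mu^i_k+\int v(T_{k+1},\cdot)\,d\mu^i_{T_{k+1}}-\int v(T_k,\cdot)\,d\mu^i_{T_k}\\
&\qquad+\sum_{b:(i,b)\in N_X}\int v\,h_{i,b}^\top f\,d\mu_k^{i\cap b}-\sum_{a:(a,i)\in N_X}\int v\,h_{a,i}^\top f\,d\mu_k^{a\cap i}=0,
\end{aligned} \tag{4}
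$$

for all $i\in\mathbb Z_I$, $k\in\mathbb Z_{K-1}$, and all polynomials $w(x)$ and $v(t,x)$.

To shorten the notation, let $Z$ be the disjoint union of the sets in (3), with one copy for each constraint. It is a compact metrizable space. For $y=(v_{i,k},w_i)_{i,k}$, the left-hand sides in (3) form a single function $Ay\in C(Z)$, which is linear in $y$. The right-hand sides form a function $c\in C(Z)$, and we denote the objective by $J(y)$. The measures in brackets form a single measure $\mu$ on $Z$. Then

$$
d_s^\star=\inf\{J(y):Ay\ge c\},\qquad
p_s^\star=\sup\Big\{\int c\,d\mu:\int Ay\,d\mu=J(y)\ \text{ for all }y\Big\}. \tag{5}
$$

Indeed, by linearity it suffices to impose $\int Ay\,d\mu=J(y)$ for those $y$ with only one nonzero component. The component $w_i$ gives the first equation of (4), and the component $v_{i,k}$ gives the second.

### 3.3 Strong Duality

**Assumption 1** (transversality). For all $(a,b)\in N_X$ and $(t,x)\in[0,T]\times(X_a\cap X_b)$, the normal velocity is nonzero and its sign does not depend on the input:

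$$
h_{a,b}^\top f(t,x,u)\cdot h_{a,b}^\top f(t,x,u')>0\qquad\text{for all }u,u'\in U. \tag{6}
$$

For connected $U$, the intermediate value theorem makes this equivalent to [3, Assumption 2], which asks that $h_{a,b}^\top f\neq0$. For disconnected $U$, the constancy of the sign is tacit in [3]. It is used after equation (30) there, where a bound on $\int h_{a,b}^\top f\,d\mu$ is turned into a bound on $\mu$. Section 4 shows that no proof can do without it.

**Lemma 1.** *Under Assumption 1, there is a $y^\circ$ with $Ay^\circ>0$ on $Z$.*

*Proof.* Fix $u_0\in U$ and put $F(t,x)=f(t,x,u_0)$. By (6),

$$
(h_{a,b}^\top F)(h_{a,b}^\top f)>0\quad\text{on }[0,T]\times(X_a\cap X_b)\times U,\qquad (a,b)\in N_X. \tag{7}
$$

If $F$ is not a polynomial, replace it by a polynomial that is uniformly close enough to preserve (7) on these compact sets. Define

$$
\boxed{\,v_{i,k}(t,x)=M\,(T-t+K-k)-\gamma_i^\top F(t,x)\,} \tag{8}
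$$

By (2), $v_{a,k}-v_{b,k}=h_{a,b}^\top F$, so the left-hand side in the sixth row of (3) is positive by (7). The left-hand sides in the first, third, and fifth rows are

$$
M+\mathcal L(\gamma_i^\top F),\qquad M-\gamma_i^\top F(T,\cdot),\qquad M.
$$

By compactness, they are positive for large $M$. Finally, taking each $w_i$ to be a large constant makes the second and fourth rows positive. ∎

We use two textbook facts.

* **Hahn–Banach** [9, Theorem 3.2]. If $q$ is a real-valued sublinear function on a real vector space and $c$ is a vector, then $sc\mapsto s\,q(c)$ extends to a linear functional $\Lambda\le q$ on the whole space.
* **Riesz representation** [10, Theorem 2.14]. If $Z$ is a compact metric space, every linear functional on $C(Z)$ that is nonnegative on nonnegative functions is integration against a measure.

**Theorem 1.** *Under Assumption 1, $d_s^\star=p_s^\star$, and the supremum in (4) is attained.*

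*Proof.* For feasible $y$ and $\mu$ we have $\int c\,d\mu\le\int Ay\,d\mu=J(y)$, so $p_s^\star\le d_s^\star$. For the converse, define

$$
q(g)=\inf\{J(y):Ay\ge g\},\qquad g\in C(Z).
$$

Since $Z$ is compact, a large multiple of $y^\circ$ satisfies $Ay\ge g$, so $q(g)<\infty$. By the fourth row of (3), $Ay\ge g$ implies $w_i\ge-\|g\|_\infty$ on $X_i$, so $q(g)>-\infty$. As $A$ and $J$ are linear, $q$ is sublinear. Hence there is a linear functional $\Lambda\le q$ with $\Lambda(c)=q(c)=d_s^\star$.

If $g\le0$, the choice $y=0$ gives $\Lambda(g)\le q(g)\le0$. Thus $\Lambda$ is integration against a measure $\mu$ on $Z$. For every $y$,

$$
\int Ay\,d\mu\le q(Ay)\le J(y),
$$

and replacing $y$ by $-y$ gives equality. By (5), $\mu$ is feasible in (4), and its value is $\int c\,d\mu=d_s^\star$. ∎

**Remark 1.** The mass bound of [3, Lemma 1] was not needed, but it follows at once. Every feasible $\mu$ satisfies $\operatorname{mass}(\mu)\le J(y^\circ)/\min_Z Ay^\circ$.

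Conversely, such a bound implies Assumption 1. If (6) fails, then $h_{a,b}^\top f$ has zero integral against some convex combination of the Dirac measures at $(t,x,u)$ and $(t,x,u')$. Take any positive multiple of this combination as the corresponding boundary measure, set $\hat\mu_0^i=\lambda|_{X_i}$, and set all other measures to zero. This is feasible in (4) and has arbitrarily large mass. Theorem 1 therefore covers every case in which the mass bound used in [3] is true.

## 4 An example with a duality gap

This section shows that, for disconnected $U$, condition (6) cannot be weakened to $h_{a,b}^\top f\ne0$. The example forces the trajectories to cross a split infinitely often, which no finite boundary measure can record. Such Zeno behaviour is also the reason for the mass constraints in [6].

Identify $\mathbb R^2$ with $\mathbb C$. The state is $x=(\xi,\eta,\zeta)\in\mathbb R\times\mathbb C\times\mathbb R$, and the input is

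$$
(\sigma,e,r)\in U=\{-2,2\}\times\{e\in\mathbb C:|e|=1\}\times[0,1].
$$

Let $T=2$, $X=[-2,2]^3\times[0,11]$, $X_T=\{0\}$, and

$$
\dot\xi=\sigma,\qquad\dot\eta=(\mathrm i-1)e,\qquad\dot\zeta=(t-1)(r+P), \tag{9}
$$

where $P=|\eta-(2-t)e|^2+(\xi-\operatorname{Re}\eta)^2$. The only split is $\xi=0$, with cells $X_\pm=X\cap\{\pm\xi\ge0\}$. The dynamics is polynomial, the sets are compact and basic semialgebraic, and the normal velocity $\sigma$ never vanishes.

**Proposition 1.** *For these data, $p_s^\star=0$ and $d_s^\star\ge\pi$.*

*Proof. The LP on functions.* Let $(v_\pm,w_\pm)$ be feasible in (3). Since $\sigma$ takes both signs, $v_-=v_+$ on the split, so the two pieces form a Lipschitz function $v$.

Call a Lipschitz curve in $X$ admissible if $\dot x\in\operatorname{conv}f(t,x,U)$ almost everywhere. Along such a curve, for almost every $t$, the derivative of $v(t,x(t))$ equals that of $v_\pm(t,x(t))$ for a cell containing $x(t)$. This derivative is nonpositive. Hence $w_+\ge1$ at every point of $X_+$ that an admissible curve on $[0,2]$ joins to $0$.

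On $[1,2)$, take

$$
e(t)=\exp(-\mathrm i\log(2-t)),\qquad \eta=(2-t)e,\qquad \xi=\operatorname{Re}\eta,\qquad \zeta=r=0.
$$

Then $\dot\eta=(\mathrm i-1)e$, $|\dot\xi|\le2$, and $P=0$. This spiral is admissible and joins $(1,1,0)$ at $t=1$ to $0$ at $t=2$.

On $[0,1]$, take constants $\alpha\in[-1,1]$, $\beta\in\mathbb C$ with $|\beta|\le1$, and $r\in[0,1]$. For each $(\alpha,\beta)$, fix a probability distribution of $(\sigma,e)$ under which $(\sigma,(\mathrm i-1)e)$ has mean $(\alpha,\beta)$. Put

$$
\xi=1+(t-1)\alpha,\qquad\eta=1+(t-1)\beta,\qquad\zeta=\int_t^1(1-s)\big(r+\bar P(s)\big)\,ds,
$$

where $\bar P$ is the mean of $P$ along $(\xi,\eta)$ under that distribution. Since $0\le\bar P\le20$, the curve stays in $X$. It is admissible, starts in $X_+$, and ends at $(1,1,0)$.

For fixed $(\alpha,\beta)$, the value $\zeta(0)$ sweeps an interval of length $1/2$ as $r$ varies. By Fubini's theorem, $\int_{X_+}w_+\,d\lambda\ge2\cdot\pi\cdot\frac12$. Thus $d_s^\star\ge\pi$.

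*The LP on measures.* The choice $\hat\mu_0^\pm=\lambda|_{X_\pm}$, with all other measures zero, is feasible and has value $0$. Now take any feasible point, with value $p$, occupation measures $\mu^\pm$ on $[0,2]\times X_\pm\times U$, and boundary measure $\nu$. By polynomial approximation, (4) holds for $C^1$ test functions.

Add the equations of the two cells with a common test function, so that $\nu$ cancels. Test functions of $t$ alone that vanish at $t=2$ show that $\mu^-+\mu^+$ has time marginal $p\,dt$. The test function $\zeta\max(t-1,0)^2$ gives

$$
\int_{t>1}\big(2(t-1)\zeta+(t-1)^3(r+P)\big)\,d(\mu^-+\mu^+)=0,
$$

so $P=0$ almost everywhere on $\{t>1\}$. Therefore, $\mu^\pm$-almost everywhere on $\{1<t<2\}$,

$$
\frac{\eta}{2-t}=e,\qquad\pm\operatorname{Re}e\ge0,\qquad\mathcal L\Big(\frac{\eta}{2-t}\Big)=\frac{\mathrm ie}{2-t}.
$$

Choose a bounded smooth function $\theta:\mathbb C\to\mathbb R$ that equals the principal argument near the closed right unit semicircle, and put $\theta_\pm=\theta(\pm\eta/(2-t))$. Then $\mathcal L\theta_\pm=1/(2-t)$ holds $\mu^\pm$-almost everywhere on $\{1<t<2\}$.

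Let $\chi(t)$ be smooth with compact support in $(1,2)$, rising monotonically to $1$ and then falling monotonically to $0$. Testing the cell $X_\pm$ with $\chi\theta_\pm$ and adding the two equations gives

$$
p\int_1^2\frac{\chi(t)}{2-t}\,dt
=\int\chi\,(\theta_--\theta_+)\,\sigma\,d\nu-\sum_\pm\int\chi'\theta_\pm\,d\mu^\pm
\le\|\theta\|_\infty\big(4\operatorname{mass}(\nu)+2p\big).
$$

As $\chi$ increases to $1$ on $(1,2)$, the integral on the left diverges while the bound stays fixed. Hence $p=0$. ∎

## 5 Conclusion

We have derived strong duality for the split ROA problem from the single formula (8). The proof also gives attainment of the supremum, does not need $X$ to be connected, and applies unchanged to the continuously differentiable variables used in [2]. It concerns the infinite-dimensional LPs, and we have not revisited the lemmas of [3] on semidefinite relaxations and their derivatives.

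The geometry enters only through (2), so the theorem also holds for splits by arbitrary oriented hyperplanes, a generalization of the splitting suggested in [3]. In that case, $\gamma_i$ is the sum of the normals of the hyperplanes that have $X_i$ on their positive side.
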